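# A Poisson Limit Law for the Fused Lasso Signal Approximator Tuned by BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two tuning parameters of the fused lasso signal approximator are often chosen by BIC, with the number of nonzero fitted blocks as the degrees of freedom. Gao (2021) left open whether such a choice recovers the signal. We answer this question for signals with any fixed number of blocks, both for the least absolute deviations loss without moment conditions and for the squared loss. After rescaling, the selected pair converges in distribution to the minimizer of an explicit functional of Poisson processes. The limit does not depend on the loss, the error distribution, the jump heights or the size of the penalty. The tuned fit has no spurious peaks or valleys. However, if a zero block is a local extremum of the signal, then with limiting probability strictly between zero and one an entire zero block is declared nonzero. For periodic signals with many blocks there is a sharp transition when the nonzero fraction of the signal reaches $\sqrt e/4$. One extra term in the criterion restores consistency. We also show that exact recovery of the jumps is incompatible with consistent estimation.

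## 1 Introduction

A copy number profile is a noisy sequence whose underlying signal is piecewise constant and often zero. The main task is to decide which stretches are amplified or deleted. In the model

$$y_i=\mu_i^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

the fused lasso signal approximator (FLSA) of Tibshirani et al. (2005) is

$$\hat\mu(\lambda)=\arg\min_\mu\Big\{\sum_{i=1}^n\rho(y_i-\mu_i)+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=2}^n|\mu_i-\mu_{i-1}|\Big\}.\tag{2}$$

The choice $\rho(u)=|u|$ gives the LAD-FLSA, and $\rho(u)=u^2/2$ gives the LS-FLSA. The number $\hat K(\lambda)$ of nonzero blocks of $\hat\mu(\lambda)$ serves as the degrees of freedom, so it is natural to choose $\lambda=(\lambda_1,\lambda_2)$ by minimizing

$$\mathrm{IC}(\lambda)=\sum_{i=1}^n\rho\{y_i-\hat\mu_i(\lambda)\}+\kappa_n\hat K(\lambda).\tag{3}$$

Gao (2021) proposed (3) for the LAD-FLSA with the BIC penalty $\kappa_n=(\log n)/2$ and found that it performed well in simulations. That paper singles out the behavior of data-driven tuning parameters as an important open problem.

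Much is known when $\lambda$ is deterministic. Risk bounds were obtained by Lin et al. (2017) and Guntuboyina et al. (2020) for the squared loss, and by Madrid Padilla and Chatterjee (2022) and Zhang and Chatterjee (2023) for the quantile loss. Harchaoui and Lévy-Leduc (2010) and Rojas and Wahlberg (2014) showed that the least squares fit does not recover the jumps exactly and studied approximate recovery. Ghoshal, Goswami and Chatterjee (2027) found its pointwise limit law when $\lambda_1=0$ and $\lambda_2=c\sqrt n$.

Less is known when $\lambda$ depends on the data. Chaudhuri and Chatterjee (2022) bound the risk of a modified cross-validation rule. Son, Lim and Yu (2023) show that BIC-type criteria lead to minimally over-fitted block estimates for the LS-FLSA, and they choose $\lambda_1$ separately by a false discovery rate rule. For change points fitted without shrinkage (Yao, 1988), and for SCAD regression (Wang, Li and Tsai, 2007), BIC is selection consistent. We know of no limit theorem for a fused lasso tuned from the data.

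We ask which $\lambda$ the criterion (3) chooses, whether the resulting fit finds the zero blocks, and how to repair the criterion if it does not. Our contributions are the following.

- We find the joint limit law of the selected tuning parameters, the fitted levels and the selection error.
- We characterize the signals for which (3) is consistent. For the others, the limiting failure probability is positive and is not reduced by a heavier penalty or a stronger signal.
- We find a sharp threshold for periodic signals, and we give a modified criterion that is consistent for every signal considered.
- We prove the conjecture in Remark 3 of Gao (2021) that exact sign recovery and consistent estimation conflict. As a consequence, Theorems 2 and 3 of that paper do not hold as stated.

Section 2 sets out notation and conditions. Section 3 gives the limit law, and Section 4 draws its consequences for selection. Section 5 treats the modified criterion, and Section 6 concludes. Proofs are in the Appendix.

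## 2 Preliminaries

Let $\mu^0$ take the value $\nu_j$ on the $j$th of $J$ consecutive blocks $B_1,\dots,B_J$, and put $b_j=|B_j|$. We use three conditions.

- **(A1)** The errors are independent with a common density $f$. For the LAD-FLSA, they have median zero and $f$ is continuous and positive near zero; we set $\gamma=2f(0)$. For the LS-FLSA, they are sub-Gaussian with mean zero and $f$ is bounded; we set $\gamma=1$.
- **(A2)** The number $J\ge2$ and the levels $\nu_j\ne\nu_{j+1}$ are fixed, and $b_j/n\to\pi_j>0$.
- **(A3)** $\kappa_n/(\log\log n)^2\to\infty$, and $\kappa_n\le n^{1-\eta}$ for some $\eta\in(0,1)$.

Under (A1) the errors of the LAD-FLSA may have arbitrarily heavy tails. Condition (A3) covers BIC and many lighter and heavier penalties.

If (2) has several solutions, we take the one with smallest $\ell_1$ norm, which is unique. The criterion is minimized over the continuum $\Lambda_n=[0,\infty)\times[\log^2n,\infty)$. The lower limit on $\lambda_2$ keeps the search away from fits that nearly interpolate the data.

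We list the remaining notation.

- **(I)** Let $s_j=\operatorname{sgn}(\nu_j)$, and let $n_j\in\{1,2\}$ be the number of neighbors of $B_j$.
- **(II)** Let $c_j=\sum_k\operatorname{sgn}(\nu_j-\nu_k)$, summed over the neighbors $B_k$, and let $\beta_j=|c_j|/\pi_j$. The block is *extremal* if $c_j\ne0$, that is, if it lies above all its neighbors or below all of them. The first and last blocks are always extremal.
- **(III)** A block is *active* if it is extremal or zero, and *passive* otherwise.
- **(IV)** For $x=(x_1,x_2)\in[0,\infty)\times(0,\infty)$, define

$$\begin{array}{llll}
\nu_j\neq0:& q_j(x)=s_jx_1+c_jx_2/\pi_j,& a_j(x)=\beta_jx_2,& z_j(x)=0;\\[2pt]
\nu_j=0:& q_j(x)=\operatorname{sgn}(c_j)(\beta_jx_2-x_1)_+,& a_j(x)=\max(x_1,\beta_jx_2),& z_j(x)=1\{x_1<\beta_jx_2\}.
\end{array}$$

- **(V)** For the active blocks, let $\Pi_j$ be independent Poisson processes on $(0,\infty)$ with intensities $n_j\,dv/v$. Put $N_j(v)=|\Pi_j\cap(v,1]|$ for $v\le1$ and $N_j(v)=-|\Pi_j\cap(1,v]|$ for $v>1$. In particular, $N_j(0)=\infty$.

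## 3 Limit distribution of the tuned FLSA

The limiting form of the criterion is

$$H(x)=Q(x)+\sum_{j\text{ active}}N_j\{a_j(x)\}+\sum_jz_j(x),\qquad Q(x)=\sum_j\pi_jq_j(x)^2.\tag{4}$$

**Lemma 1.** *With probability one, $H$ has a unique minimizer $x^*$ on $[0,\infty)\times(0,\infty)$.*

Our main result follows.

**Theorem 1.** *Suppose (A1)–(A3) hold. Let $\hat\lambda$ minimize (3) over $\Lambda_n$, and put $\hat\mu=\hat\mu(\hat\lambda)$ and $r_n=(2\gamma\kappa_n/n)^{1/2}$. Let $i_j$ be the midpoint of $B_j$. Then, jointly in distribution,*

$$\Big(\frac{\hat\lambda_1}{r_n},\frac{\hat\lambda_2}{nr_n}\Big)\to x^*,\qquad \frac{\gamma(\hat\mu_{i_j}-\nu_j)}{r_n}\to-q_j(x^*)\quad(1\le j\le J),$$

$$\frac1n\#\{i:\operatorname{sgn}\hat\mu_i\ne\operatorname{sgn}\mu_i^0\}\to\sum_j\pi_jz_j(x^*).$$

*With probability tending to one, $\hat\mu$ has the same number of extremal blocks as $\mu^0$.*

The law of $x^*$ depends only on the block proportions and on the signs of the levels and jumps. For BIC, $\hat\lambda_2$ has order $(n\log n)^{1/2}$, and it remains random in the limit.

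The terms of (4) have simple meanings. The term $Q$ is the cost of shrinkage, in units of $\kappa_n$. On each side of a true jump the fit forms a staircase of small spurious steps, and $\hat K$ counts every one of them. The points of $\Pi_j$ are the rescaled heights of these steps, and stronger shrinkage removes the steps below $a_j(x)$. Finally, $z_j$ is the one degree of freedom saved by setting a zero block to zero.

## 4 Block sign consistency

### 4.1 Exact recovery of the jumps

The definitions of selection and sign consistency in Gao (2021) all require the fitted jump set $\hat{\mathcal J}$ to equal the true jump set $\mathcal J^0$. A consistent fit cannot achieve this.

**Proposition 1.** *Suppose (A1) and (A2) hold. Let $\hat\mu$ be any solution of (2), with tuning parameters that may depend on the data in any way. For every $\epsilon_n\to0$,*

$$\mathrm P\Big(\hat{\mathcal J}=\mathcal J^0,\ n^{-1}\|\hat\mu-\mu^0\|_2^2\le\epsilon_n\Big)\to0.$$

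For the six-block signal simulated in Gao (2021), take $\lambda_2=n^{3/4}$ together with $\lambda_1=0$ or $\lambda_1=n^{-1/8}$. These choices satisfy the hypotheses of Theorems 2 and 3 of that paper, respectively. Both fits are consistent, as the proof of Proposition 1 shows. The probability of exact recovery therefore tends to zero rather than to one.

### 4.2 Recovery of the zero blocks

In view of Proposition 1, we ask for much less.

**Definition 1.** An estimator $\hat\mu$ is *weakly block sign consistent* if $n^{-1}\#\{i:\operatorname{sgn}\hat\mu_i\ne\operatorname{sgn}\mu_i^0\}\to0$ in probability.

**Theorem 2.** *Under (A1)–(A3), the FLSA tuned by (3) is weakly block sign consistent if and only if no zero block is extremal. If some zero block is extremal, then both events*

$$\{z_j(x^*)=0\text{ for all }j\}\qquad\text{and}\qquad\{z_j(x^*)=1\text{ for every extremal zero block}\}$$

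*have positive probability.*

Consistency thus fails whenever the signal begins or ends at zero, or has a zero block between two levels of the same sign. The failure probability can be arbitrarily close to one.

**Theorem 3.** *Fix $p\in(0,1)$. Let $k$ positive blocks of proportion $p/k$ alternate with $k+1$ zero blocks. The interior zero blocks have proportion $(1-p)/k$, and the two outer ones have half that proportion. As $k\to\infty$,*

$$\mathrm P\{z_j(x^*)=0\text{ for all }j\}\to1\qquad\text{if }p<\sqrt e/4,$$

$$\mathrm P\{z_j(x^*)=1\text{ for every zero block}\}\to1\qquad\text{if }p>\sqrt e/4.$$

Here $n\to\infty$ first. If such a signal occupies more than $\sqrt e/4\approx41.2\%$ of the sequence, BIC typically declares almost every position nonzero, however strong the signal is.

### 4.3 Additional remarks

*Remark 1.* The failure is due to the criterion and not to the solution path. Any fixed $x$ with $x_1>x_2\max_j\beta_j$ gives a weakly block sign consistent fit, by Lemma 6 below.

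*Remark 2.* The usual cure for over-selection is a larger $\kappa_n$. It has no effect here. A larger penalty rewards the removal of staircase steps as much as it rewards a zero block, and the Poisson processes are scale invariant. Hence $\kappa_n$ only changes the unit $r_n$.

## 5 A consistent criterion

The defect of (3) is that a long nonzero block costs no more than a short step. We therefore add a charge for the length of the support:

$$\mathrm{IC}^+(\lambda)=\mathrm{IC}(\lambda)+\omega_n\kappa_n\,\frac{\|\hat\mu(\lambda)\|_0}{n}.$$

**Theorem 4.** *Suppose (A1)–(A3) hold, $\omega_n\to\infty$ and $\omega_n\kappa_n=o(n)$. Then the FLSA tuned by minimizing $\mathrm{IC}^+$ over $\Lambda_n$ is weakly block sign consistent.*

For example, one may add $(\log n)^2$ times the fraction of nonzero fitted values to BIC. This requires no knowledge of $f$.

## 6 Concluding remarks

In the setting of (A2), the behavior of the FLSA tuned by (3) reduces to the two-dimensional minimization of (4). The criterion finds the peaks and valleys of the signal, but it finds the zero blocks only with a probability determined by the block pattern.

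We have not treated bounded penalties such as AIC, criteria computed after refitting, dependent errors, or a number of blocks that grows with $n$ at a prescribed rate.

## Appendix

Write $L=\log n$, $r=r_n$, $\kappa=\kappa_n$, $M=\sqrt n/\lambda_2$ and $x=(\lambda_1/r,\lambda_2/(nr))$. Let $B_*$ be a block with largest $|\nu_j|$, and use the subscript $*$ for its quantities. By symmetry we assume $\nu_*>0$, so that $c_*>0$.

"With high probability" means outside an event whose probability is below an arbitrarily small prescribed number for large $n$. The positive constants $c,C,Z$ may depend on that number, on the signal and on $f$. They do not depend on $n$ or $\lambda$.

### Proof of Lemma 1

We have $Q(x)\ge\pi_*q_*(x)^2\ge c|x|^2$. Almost surely $N_j(v)\ge-C(1+v)$ for all $v$, with a random $C$, and $N_*(v)\to\infty$ as $v\to0$. Since $H$ is lower semicontinuous, it has a minimizer.

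Summation by parts gives $\sum_js_jc_j=\sum_{j<J}|s_{j+1}-s_j|\ge\sum_{\nu_j=0}|c_j|$. Differentiating $Q$ then gives

$$\partial_1Q\ge2p_0x_1,\qquad\partial_2Q>0,\qquad\text{where }p_0=\sum_{\nu_j\ne0}\pi_j.\tag{5}$$

So $Q$ is strictly increasing in each coordinate. At a minimizer, a small decrease of a positive coordinate must therefore increase one of the counting terms. This has two consequences.

- We have $x_2=\zeta/\beta_j$ for a point $\zeta\in\Pi_j$, with $\zeta>x_1$ if $\nu_j=0$.
- The coordinate $x_1$ equals $0$, or $\beta_kx_2$, or a point $\zeta'\in\Pi_k$, where $B_k$ is a zero block.

Suppose $x\ne\tilde x$ are both minimizers. Then $Q(x)-Q(\tilde x)$ is an integer. If exactly one of $x,\tilde x$ is built from some Poisson point, this difference is strictly monotone in that point. The event is then null by the Mecke formula.

So both minimizers are built from the same points. If $x_2=\tilde x_2$, the one with smaller first coordinate has strictly smaller $Q$. Conditional on the counting terms this is compatible with a tie only if $Q(x)-Q(\tilde x)$ is a nonzero integer. That difference is then a nonzero multiple of $\zeta^2$, so the event is null again. If $x_2\ne\tilde x_2$, the minimizers use two points $\zeta,\zeta'$ of zero blocks with their roles exchanged. The first consequence above then gives both $\zeta>\zeta'$ and $\zeta'>\zeta$, which is impossible. $\square$

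### Noise bounds

Let $\psi(u)=2\cdot1\{u>0\}-1$ for the LAD loss and $\psi(u)=u$ for the squared loss. Put

$$m(u)=-\mathrm E\psi(\varepsilon_1-u),\qquad\xi_i(u)=\psi(\varepsilon_i-u)+m(u),\qquad\phi(s)=\{s\log(en/s)\}^{1/2}.$$

The function $m$ is nondecreasing, and $m(u)\sim\gamma u$ as $u\to0$. The first bound below is a multiscale bound in the spirit of Dümbgen and Spokoiny (2001).

**Lemma 2.** *With high probability, for all $u,u'$, all intervals $I$, and all unions $T$ of at most $p$ intervals,*

$$\Big|\sum_{i\in T}\xi_i(u)\Big|\le Z\sqrt p\,\phi(|T|),\tag{6}$$

$$\Big|\sum_{i\in I}\{\xi_i(u)-\xi_i(u')\}\Big|\le C\{|I|\,|m(u)-m(u')|L\}^{1/2}+CL.\tag{7}$$

**Proof.** For fixed $T$ we have $\mathrm P(\sup_u|\sum_T\xi_i(u)|>z|T|^{1/2})\le2e^{-cz^2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality for the LAD loss and from sub-Gaussianity for the squared loss.

There are at most $\{en/(pk)\}^p$ unions of $p$ dyadic intervals of length $k$. The probability that one of them has a sum exceeding $z\sqrt p\,\phi(pk)$ is thus at most $2\{en/(pk)\}^{-(cz^2-1)p}$. The sum of these bounds over $p$ and dyadic $k\le n/p$ tends to zero as $z\to\infty$.

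A general $T$ is a disjoint union of at most $2p$ dyadic intervals of each length $k\le|T|/p$. Summing the resulting geometric series gives (6).

For the squared loss, the left side of (7) vanishes. For the LAD loss, apply Bernstein's inequality on a grid of mesh $1/n$ for $m(u)$ and $m(u')$. Then take a union bound and interpolate by monotonicity. $\square$

For $a\ge0$ define $g_p(a)=\max_{0\le s\le n}\{Z\sqrt p\,\phi(s)-as\}$, and let $\Gamma(a)$ be the largest $s\le n$ with $Z\phi(s)\ge as$. Elementary calculation gives

$$g_p(a)\le C\min\Big\{\sqrt{pn},\ \frac pa\log\Big(e+\frac{na^2}p\Big)\Big\},\qquad\Gamma(a)\le\frac{C\log(e+na^2)}{a^2},\tag{8}$$

$$\int_0^Dg_p(ca)\,da\le Cp\log^2(e+nD^2/p).\tag{9}$$

Let $\theta$ be the smallest $a\ge0$ with $g_1(a)\le\lambda_2/(2J)$. By (8), $\theta\sqrt n\le CM\log(e+M)$, and $\theta=0$ if $M\le c$. On $\Lambda_n$ we have $\theta\le C/L$.

### Level sets

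We use the level set decomposition of total variation problems (Chan and Esedoḡlu, 2005; Chambolle, 2005). For $S\subset\{1,\dots,n\}$, let $\partial S$ be the set of $i\ge2$ such that exactly one of $i-1,i$ lies in $S$. For $t\ne0$ put

$$w_i(t)=\psi(y_i-t)-\lambda_1\operatorname{sgn}t,\qquad F_t(S)=\sum_{i\in S}w_i(t)-\lambda_2|\partial S|.$$

Up to a constant, the objective in (2) equals $-\int[F_t(\{i:\mu_i>t\})-F_t(\{i:0>t\})]\,dt$.

The function $F_t$ is supermodular and $w_i(t)$ is nonincreasing in $t$. Hence $F_t$ has smallest and largest maximizers, and both decrease with $t$. Let $S_t$ be the smallest maximizer for $t>0$ and the largest for $t<0$. These nested sets are the upper level sets of the solution that is coordinatewise closest to zero, which is $\hat\mu$.

For $i\in B_j$ we have $w_i(t)=\xi_i(t-\nu_j)-d_j(t)$, where

$$d_j(t)=m(t-\nu_j)+\lambda_1\operatorname{sgn}t$$

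is the *drift*. We use three further terms.

- An index $i\in B_j$ is *aligned* if $i\in S_t$ and $d_j(t)<0$, or if $i\notin S_t$ and $d_j(t)\ge0$.
- A *run* is a maximal interval of $S_t$ or of its complement.
- A level $t$ is *regular* if $|d_j(t)|\ge\theta$ for all $j$.

Choose $C_0$ large enough that $\Gamma(C_0n^{-1/2})<\min_jb_j/4$ and that part (b) below holds.

**Lemma 3.** *Assume (6), and let $t$ be regular.*

*(a) Every run other than $\{1,\dots,n\}$ contains an aligned index. The aligned indices of each block form an interval, possibly empty. In particular, $|\partial S_t|<J$.*

*(b) If $B_j$ contains an aligned index, it has at most $\Gamma(|d_j(t)|)$ unaligned indices at each end. It does contain one if $|d_j(t)|\ge C_0(\lambda_2/n+n^{-1/2})$.*

**Proof.** To flip an interval means to reverse its membership in $S_t$. Flipping a run with no aligned index removes a boundary point. It therefore increases $F_t$ by at least $\lambda_2-Jg_1(\theta)>0$, which is impossible. A gap between aligned indices of one block would be such a run. This proves (a).

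Flipping an unaligned end $I\ne B_j$ does not increase $|\partial S_t|$, so $Z\phi(|I|)\ge|d_j(t)||I|$. Flipping a wholly unaligned block increases $F_t$ by at least $|d_j(t)|b_j-Z\sqrt n-2\lambda_2$. These two facts prove (b). $\square$

### A lower bound for the loss

Let $\ell(\mu)=\sum_i\rho(y_i-\mu_i)$, $S_t^0=\{i:\mu_i^0>t\}$ and $\Delta(t)=\min_j|t-\nu_j|$. Put $E_j=B_j\cap(S\,\triangle\,S_t^0)$. Then $\ell(\hat\mu)=\ell(\mu^0)-\int G_t(S_t)\,dt$, where

$$G_t(S)=\sum_{i\in S}\psi(y_i-t)-\sum_{i\in S_t^0}\psi(y_i-t)=\sum_j\Big\{\pm\sum_{i\in E_j}\xi_i(t-\nu_j)-|m(t-\nu_j)|\,|E_j|\Big\}.\tag{10}$$

Let $\mathcal C_t$ consist of the sets obtained from $S_t^0$ by moving each boundary point by at most $\min_jb_j/4$. Put

$$G_t^\circ=\max_{S\in\mathcal C_t}G_t(S)\ge0,\qquad\ell^\circ=\ell(\mu^0)-\int G_t^\circ\,dt.$$

The random variable $\ell^\circ$ does not depend on $\lambda$. Finally, put $V=1+\max_t|\partial S_t|$, so that $V\le2\hat K+1$.

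**Lemma 4.** *There is a constant $h_0>0$ such that, with high probability, the following hold for all $\lambda\in\Lambda_n$.*

*(a) $V\ge cM^2-\log^2L$ if $\lambda_1\le h_0$, and $V\ge cM^2-C$ if $\lambda_1\le L^{-3}$.*

*(b) With $h=\min(\lambda_1+\lambda_2/n,\ h_0)$, we have $\ell(\hat\mu)\ge\ell^\circ+cnh^2-CV\log^2L$.*

**Proof.** (a) Take the level $t=\nu_*+u$ with $m(u)=-\lambda_1$. Then $w_i(t)=\xi_i(u)$ on $B_*$.

For a dyadic integer $M'\le\sqrt n/L^2$, cut $B_*$ into $M'^2$ nearly equal pieces. Call a piece good if the sum of $\xi_i(u)$ exceeds $3\sqrt n/M'$ on its first half and is below $-3\sqrt n/M'$ on its second half. For fixed $u$ with $|m(u)|\le h_0$, the pieces are independently good with probability at least $c$, by the central limit theorem. So at least $cM'^2$ pieces are good, except with probability $e^{-cM'^2}$.

Take a union bound over $M'\ge\log L$ and over a grid of mesh $L^{-2}$ for $m(u)$. For the second claim, use only $u=0$ and $M'\ge C$. By (7), passing to the actual $u$ changes each sum by less than $\sqrt n/M'$.

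Now choose $M'\in(M/2,M]$. An interval on which the $w_i(t)$ sum to more than $2\lambda_2$ meets $S_t$. One on which they sum to less than $-2\lambda_2$ meets the complement. So every good piece contains a boundary point, which proves (a).

(b) For $|t|>\nu_*+1$, all drifts have the sign of $t$ and are bounded away from zero. Lemma 3(a) then gives $S_t=S_t^0$, since the only other possibility, the complement of $S_t^0$, has a smaller value of $F_t$. For the remaining levels, (6) and (10) give $G_t(S_t)\le Jg_V(c\Delta(t))$.

Put $D=C_1(h+\theta+n^{-1/2})$ with $C_1$ large. If $h<h_0$ and $\Delta(t)\ge D$, then $d_j(t)$ has the sign of $t-\nu_j$, and Lemma 3 gives $S_t\in\mathcal C_t$. Hence $G_t(S_t)\le G_t^\circ$ at these levels. If $h=h_0$, no level with $|t|\le\nu_*+1$ has $\Delta(t)\ge D$. In both cases (9) gives

$$\ell(\hat\mu)-\ell^\circ\ge-\int_{\Delta(t)<D}G_t(S_t)\,dt\ge-CV\log^2(e+nD^2/V).\tag{11}$$

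We now extract the term $nh^2$. For a small constant $c_2$ and $t\in(\nu_*-c_2h,\nu_*)$, every $\psi(y_i-t)$ has mean at most $h/2$. If $h_0$ is small, then $F_t(\{1,\dots,n\})<0$, because $B_*$ has a lower neighbor. So a nonempty $S_t$ has a boundary point, and

$$0\le F_t(S_t)\le(h/2-\lambda_1)|S_t|-\lambda_2+C\sqrt{Vn}\le-h|S_t|/2+C\sqrt{Vn}.$$

If $nh^2\ge C_2V$ with $C_2$ large, it follows that $|S_t|\le b_*/2$. The term of $B_*$ in (10) is then at most $C\sqrt{Vn}-cn(\nu_*-t)$, and its integral over these levels is at most $-cnh^2$. Thus $cnh^2$ can be added to the right side of (11). If $nh^2<C_2V$, the same follows by increasing $C$.

By (a) and the bounds on $\theta$, we have $nD^2/V\le C(nh^2/V+L^3)$. For every $\epsilon>0$, the error term in (11) is therefore at most $\epsilon nh^2+C_\epsilon V\log^2L$. Taking $\epsilon$ small proves (b). $\square$

### The staircases

Put $\alpha=L^{-15}$, $\delta=n^{-\eta/3}$ and $\bar a=|a|+n^{-1/2}$.

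For each neighbor of an active block, the adjacent half of the block, read away from that neighbor, is called a *segment*. A passive block, read from the left, is one segment. Let $\sigma=1$ if the neighbor at the start of the segment is higher, and $\sigma=-1$ otherwise.

Number the errors of a segment $\varepsilon_1,\dots,\varepsilon_b$. For $|\chi|\le\delta$ define

$$X_i^\chi(a)=\sigma\{\psi(\varepsilon_i-u)-\chi\},\qquad\text{where }\sigma\{m(u)+\chi\}=a.$$

These variables have mean $-a$ and are nonincreasing in $a$. For the LAD loss, they extend to all real $a$ through the uniform variables $U_i=\{1+m(\varepsilon_i)\}/2$.

Let $A^\chi(a)$ maximize $\sum_{i\le k}X_i^\chi(a)$ over $0\le k\le b$. We shall take $\chi=\lambda_1\operatorname{sgn}t$ and $a=\sigma d_j(t)$, so that $X_i^\chi(a)=\sigma w_i(t)$. The relevant sign of $t$ is $s_j$ for a nonzero block and $\sigma$ for a zero block. Ties are broken as for $S_t$: we take the first maximizer if this sign equals $\sigma$, and the last otherwise.

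A *face* is a jump point of $A^\chi$ in $[-\alpha,\alpha]$, and its *length* is the size of the jump. Let $\Phi^\chi$ be the set of faces. Partition $[-\alpha,\alpha]$ into $O(L^3)$ half-open cells, with the cell at $a$ having width of order $L^{-2}\bar a$.

For the squared loss, the faces are those of the concave majorant of a random walk. Their Poisson structure is due to Groeneboom (1983) for Brownian motion and to Abramson and Pitman (2011) for random walks. We give a short argument that also covers the LAD loss.

**Lemma 5.** *(a) The intensity of $\Phi^0$ is at most $C/\bar a$. On $(0,\infty)$, the process $\Phi^0/r$ converges in distribution to a Poisson process with intensity $dv/v$.*

*(b) Let $\chi_0$ be deterministic with $|\chi_0|\le\delta$. With high probability, each cell contains at most one point of $\Phi^{\chi_0}$. Moreover, each cell containing one also contains a point of $\Phi^\chi$ for every $|\chi|\le\delta$.*

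**Proof.** Fix $\chi_0$ and suppress it from the notation. Let $T_k$ be the value of $a$ at which $W_k(a)=\sum_{i\le k}X_i(a)$ changes sign.

For the LAD loss, $T_k=\sigma(2U_{l:k}-1+\chi_0)$, where $U_{l:k}$ is a uniform order statistic and $|l-k(1-\chi_0)/2|\le1$. For the squared loss, $\sigma T_k$ is the mean of $k$ errors. In both cases $\sqrt k\,T_k$ is asymptotically centered normal, and on $[-\alpha,\alpha]$ its unscaled density satisfies

$$f_{T_k}(a)\le C\sqrt k\,e^{-cka^2}.\tag{12}$$

For the LAD loss this is the local bound for binomial probabilities. For the squared loss, split the sum into two halves and combine the local limit theorem with the sub-Gaussian tail.

Temporarily replace $b$ by an independent geometric variable $\mathsf b$ with $\mathrm P(\mathsf b=k)=(1-q)q^k$. Split the sequence at $A(a)$. The event $\{A(a)=k\}$ is the intersection of an event for the first $k$ terms and an event for the remaining terms. Hence the two parts are independent.

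The first part determines $A(a')$ for $a'>a$. The second determines $A(a')-A(a)$ for $a'<a$. So $A$ has independent increments. Sparre Andersen's formula (Feller, 1971, Chapter XII) states that

$$\mathrm Ez^{A(a)}=\exp\Big\{-\sum_{k\ge1}\frac{q^k}k(1-z^k)\,\mathrm P(T_k>a)\Big\}.$$

The pairs (length, location) of the jumps of $A$ therefore form a Poisson process with intensity $k^{-1}q^k\mathrm P(T_k\in da)$, and the lengths sum to $\mathsf b$. Apply the Mecke formula and condition on $\mathsf b=b$. For the fixed horizon $b$, the $p$th factorial moment measure of these pairs is then

$$1\{k_1+\dots+k_p\le b\}\prod_{l=1}^pk_l^{-1}\,\mathrm P(T_{k_l}\in da_l).\tag{13}$$

(a) The intensity bound follows from (12) and (13). Let $W$ have the limiting normal law of $\sqrt k\,T_k$. For $0<v<v'$, dominated convergence gives

$$\sum_k\frac1k\,\mathrm P(rv<T_k\le rv')\to\int_0^\infty\mathrm P(v\sqrt s<W\le v'\sqrt s)\,\frac{ds}s=\log\frac{v'}v.$$

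The constraint in (13) is negligible because $br^2\to\infty$. So all factorial moments converge to those of the Poisson process.

(b) By (12) and (13), the probability that some cell contains two faces is $O(L^3L^{-4})$. Faces at $a$ with length below $L^{-4}\bar a^{-2}$ have intensity at most $CL^{-2}/\bar a$, so their expected total number is $O(1/L)$.

It therefore suffices to prove that, with high probability, at every cell endpoint $a$,

$$\sup_{|\chi|\le\delta}|A^\chi(a)-A^{\chi_0}(a)|\le2L^{-5}\bar a^{-2}.\tag{14}$$

For the squared loss, $A^\chi$ does not depend on $\chi$. For the LAD loss we may assume $a\ge0$, reading the segment backwards otherwise.

By (6) and (8), all the maximizers lie in $[0,k_a]$, where $k_a=\min(b,\lceil L^2\bar a^{-2}\rceil)$. By (7), the walks for $\chi$ and $\chi_0$ differ on this range by at most

$$C(k_a\delta L)^{1/2}+CL\le CL^{-14}/\bar a=:\epsilon_a.$$

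Cut $[0,k_a]$ into $O(L^7)$ pieces of length $k_0=\lfloor L^{-5}\bar a^{-2}\rfloor$. If (14) fails, a whole piece lies between the two maximizers. The maxima of the $\chi_0$-walk before and after that piece then differ by at most $2\epsilon_a$.

Given the steps outside the piece, this difference is a constant plus the sum over the piece. That sum is an affine function of a binomial variable, so the probability is at most $C(\epsilon_a+1)/\sqrt{k_0}=O(L^{-11.5})$. There are $O(L^{10})$ pairs of endpoints and pieces, and (14) follows. $\square$

### Counting the fitted blocks

Index the segments by $\tau$. For an active block put

$$N_{j,n}(v)=\sum_{\tau\subset B_j}\big\{|\Phi_\tau^0\cap(rv,\alpha]|-|\Phi_\tau^0\cap(r,\alpha]|\big\}.$$

Different segments are independent. By Lemma 5(a), the $N_{j,n}$ therefore converge jointly to the $N_j$. Markov's inequality over dyadic scales also shows that, with high probability,

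$$N_{j,n}(v)\ge-Cv\quad(v>0),\qquad|\Phi_\tau^0\cap[-a,a]|\le C(1+a\sqrt n)\quad(a\ge0).\tag{15}$$

Let $\mathcal R_n=\{\lambda:\lambda_1+\lambda_2/n\le rL^{17},\ M\le L^{17}\}$. Let $\hat z_j=1$ if $B_j$ is an extremal zero block and $\hat\mu_{i_j}\ne0$, and let $\hat z_j=0$ otherwise.

**Lemma 6.** *There is a random variable $K^\circ$, not depending on $\lambda$, such that $K^\circ\le L^{33}$ and the following statements hold with high probability.*

*(a) Put $v_0=r^{-1}\{2\theta+C_0(\lambda_2/n+n^{-1/2})\}$. For all $\lambda\in\mathcal R_n$,*

$$\hat K\ge K^\circ+N_{*,n}(2v_0)+V/2-C\{1+|x|+M\log(e+M)\}.$$

*(b) Fix $R>1$ and $\epsilon>0$. Uniformly over $x\in[0,R]\times[1/R,R]$,*

$$\hat K\ge K^\circ+\sum_{j\text{ active}}N_{j,n}\{a_j(x)+\epsilon\}+\sum_j\hat z_j,$$

*and $\hat z_j=1$ for every zero block with $x_1+\epsilon<\beta_jx_2$. For each fixed $x$ with $x_1>0$ and $x_1\ne\beta_jx_2$ for all $j$, we have $\hat z_j=z_j(x)$, and equality holds with $\epsilon=0$.*

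*(c) Uniformly over the same rectangle,*

$$\ell(\hat\mu)=\ell^\circ+\kappa Q(x)+o(\kappa).$$

*Except at $o(n)$ indices at the ends of $B_j$, we have $\hat\mu_i=\nu_j-r\{q_j(x)+o(1)\}/\gamma$ on $B_j$. On a zero block these values are exactly zero if the block is extremal and $\hat z_j=0$, or if it is not extremal and $x_1\ge1/R$. The fit has as many extremal blocks as $\mu^0$.*

**Proof.** On $\mathcal R_n$, each of $\lambda_1$, $\lambda_2/n$ and $\theta$ is at most $\delta$.

*Step 1: levels near a true level.* Call $\{t:|d_j(t)|\le2\alpha\}$ the *window* of $B_j$, and let $t$ be a regular level in it. The neighbors of $B_j$ have drifts bounded away from zero. By Lemma 3, they are aligned except for $O(L)$ indices at their ends. Between their aligned parts there is at most one further run, since such a run must contain the aligned interval of $B_j$.

Moving a boundary point from an end of $B_j$ into the neighbor gains at most $g_1(c)=O(L)$. Moving it into $B_j$ can gain at least $L^2$. Indeed, with high probability the appropriately signed partial sums of $\xi_i(0)$, started at that end, exceed $2L^2$ within $L^6$ steps. By (7), replacing $\xi_i(0)$ by $w_i(t)$ changes these sums by $O(L)$. So the boundary points in question lie inside $B_j$. Put $a=\sigma d_j(t)$. There are two cases.

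- If $c_j=0$, the neighbors lie on opposite sides of $t$. There is no further run, and there is exactly one boundary point. For a passive block it is given by $A^\chi(a)$. For a zero block it is given by $A^\chi(a)$ in the segment with $\sigma=\operatorname{sgn}t$, provided that $a\ge C_0n^{-1/2}$.
- If $c_j\ne0$, a further run $I$ contributes $a|I|-|c_j|\lambda_2+O(\sqrt n)$ to $F_t$. It is present if $a\ge|c_j|\lambda_2/b_j+Cn^{-1/2}$ and absent if $a\le|c_j|\lambda_2/b_j-Cn^{-1/2}$. If it is present and $a\ge C_0n^{-1/2}$, Lemma 3(b) places its boundary points in the segments, where they are given by $A^\chi(a)$.

For a zero block, the levels with $\operatorname{sgn}t=\sigma$ correspond to $a>\lambda_1$. In all the ranges just described, each face moves one boundary point and creates one nonzero fitted block. Distinct faces create distinct blocks.

Any other boundary point of $S_t$ lies at a true jump between two blocks whose drifts are bounded away from zero. Apply the law of large numbers at two fixed levels on either side of the window. This shows that the boundary point stays within $O_p(1)$ of the jump. Since the errors have a density, with high probability it creates no nonzero fitted value in the window.

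*Step 2: the other levels.* Let $K_{\rm far}$ count the nonzero fitted blocks whose value $t$ satisfies $\min_j|d_j(t)|>\alpha$. We claim that, with high probability, $K_{\rm far}$ is constant on $\mathcal R_n$.

When $\min_j|d_j(t)|>\alpha/2$, Lemma 3 and (8) put every boundary point within $L^{32}$ of a true jump. It optimizes the partial sums of $w_i(t)$ over that range. Hence $K_{\rm far}=O(L^{32})$, and $\lambda_2$ plays no role.

For the LAD loss, the sums of $\psi$ are integers and $2\lambda_1L^{32}<1$. So $\lambda_1$ only breaks ties, in the same direction as our convention, and $S_t$ does not depend on $\lambda_1$. It remains to exclude fitted values with $|m(t-\nu_j)|$ within $\delta$ of $\alpha$. By Step 1, such a value is an observation in $B_j$ within $L^{32}$ of an end. Such an observation exists with probability $O(L^{32}\delta)$.

For the squared loss, both $S_t$ and the drifts depend only on $t+\lambda_1\operatorname{sgn}t$. This quantity omits at most the interval $[-\delta,\delta]$. A change of $S_t$ there requires one of $O(L^{64})$ local averages to lie in that interval. Since $f$ is bounded, this has probability $o(1)$. The claim follows.

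Now define

$$K^\circ=K_{\rm far}+\sum_{\tau\text{ active}}|\Phi_\tau^0\cap(r,\alpha]|+\sum_{\tau\text{ passive}}|\Phi_\tau^0|+\#\{j:\nu_j\ne0,\ c_j\ne0\}.$$

Since $\mathrm E|\Phi_\tau^0|=O(L)$, we have $K^\circ\le L^{33}$ with high probability.

*Step 3: proof of (a).* By Step 1, the following faces create distinct nonzero blocks:

- faces of active segments with $a\ge rv_0$, and also $a>\lambda_1$ in the case of a zero block;
- faces of passive segments with $|a|\ge2\theta$.

There are at least $(V-J)/2$ further nonzero blocks. To see this, suppose $V>J$. Start from a level with $|\partial S_t|=V-1$, which cannot be regular. Move away from zero until a regular level is reached. The number of boundary points falls below $J$, and each fitted block passed changes it by at most two. These blocks have values with $|d_j|<2\theta$, so they have not been counted.

Use Lemma 5(b) with $\chi_0=0$ to replace $\Phi^\chi$ by $\Phi^0$. This gives

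$$\begin{aligned}\hat K-K^\circ\ge{}&\sum_{j\text{ active}}N_{j,n}\big(2v_0+2x_11\{\nu_j=0\}\big)\\&-\sum_{\tau\text{ passive}}\big|\Phi_\tau^0\cap\{|a|\le3\theta+n^{-1/2}\}\big|+V/2-C.\end{aligned}$$

We also have

$$v_0\le Cx_2+C\kappa^{-1/2}\{1+M\log(e+M)\}.\tag{16}$$

Part (a) now follows from (15).

*Step 4: proof of (b).* On the rectangle, $M\to0$. Hence $\theta=0$ and every level is regular. The further run of an extremal block disappears at $a=r\{\beta_jx_2+o(1)\}$, leaving one fitted block.

For a nonzero block, this fitted block is nonzero. For a zero block, it is nonzero exactly when the disappearance occurs at some $a>\lambda_1$, and this is the event $\hat z_j=1$.

The remaining nonzero blocks in the windows come from two sources. One is the set of all faces of passive segments. The other is the set of faces of active segments above $r\{a_j(x)+o(1)\}$. For a zero block with $c_j=0$, this description applies to the levels with $a\ge C_0n^{-1/2}$, which include all its levels when $x_1>0$ is fixed.

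The cells at scale $r$ have width $o(r)$, so Lemma 5(b) with $\chi_0=0$ gives the inequality in (b). For fixed $x$, apply Lemma 5(b) also with $\chi_0=\pm\lambda_1$. It shows that $\Phi^\chi$ and $\Phi^0$ have equal counts in every cell. By Lemma 5(a), with high probability no face lies within $o(r)$ of $ra_j(x)$. This gives equality.

*Step 5: proof of (c).* For fixed $\epsilon>0$ we have $\Gamma(\epsilon r)=o(n)$. Steps 1 and 4, Lemma 3(b) and $m(u)\sim\gamma u$ now give the stated fitted values. Apart from the one block left by each further run, every fitted block comes from the movement of a boundary point. Such a block has one higher and one lower neighbor. This gives the statement on extremal blocks.

For the loss, note that $V\le J$ and that $D$ in Lemma 4 has exact order $r$. If $\Delta(t)\ge D$, then $S_t$ maximizes $G_t(S)-\lambda_1\operatorname{sgn}(t)|S|$ over $\mathcal C_t$. Both $S_t$ and a maximizer of $G_t$ move their boundary points by at most $\Gamma(c\Delta(t))$. Hence

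$$0\le G_t^\circ-G_t(S_t)\le C\lambda_1\Gamma(c\Delta(t)).$$

By (8), the integral over these levels is $O(\log\kappa)$.

Over $\{\Delta(t)<D\}$, the integral of $G_t^\circ$ is $O(\log^2\kappa)$ by (9). The noise terms in (10) contribute $O(r\sqrt n)=O(\sqrt\kappa)$. At these levels, a block whose own level is not near $t$ has $|E_j|=O(L)$, and contributes $O(rL)$ in total.

The $o(n)$ exceptional indices of the other blocks contribute $o(nr^2)=o(\kappa)$. The remaining indices contribute

$$\sum_jb_j\,\frac{r^2\{q_j(x)^2+o(1)\}}{2\gamma}=\kappa Q(x)+o(\kappa).\qquad\square$$

### Proof of Theorem 1

By Lemma 6(b) and (c), a fixed $x'$ as in part (b) has criterion value $\ell^\circ+\kappa K^\circ+O_p(\kappa)$. Therefore

$$\mathrm{IC}(\hat\lambda)\le\ell^\circ+\kappa K^\circ+O_p(\kappa).\tag{17}$$

By Lemma 4(b), the bound $\hat K\ge(V-1)/2$ and (A3),

$$\mathrm{IC}(\lambda)\ge\ell^\circ+cnh^2+\kappa V/4-\kappa\qquad\text{for all }\lambda\in\Lambda_n.\tag{18}$$

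Since $K^\circ\le L^{33}$, at $\hat\lambda$ we obtain $nh^2\le C\kappa L^{33}$ and $V\le CL^{33}$. With Lemma 4(a), this gives $\hat\lambda\in\mathcal R_n$.

On $\mathcal R_n$, Lemmas 4 and 6(a) give

$$\frac{\mathrm{IC}(\lambda)-\ell^\circ-\kappa K^\circ}{\kappa}\ge c|x|^2+cM^2+N_{*,n}(2v_0)-C\{1+|x|+M\log(e+M)\}.$$

Let $\hat x$ be the rescaled $\hat\lambda$. By (15)–(17), both $|\hat x|$ and the corresponding $M$ are $O_p(1)$, and $N_{*,n}(2v_0)\le O_p(1)$. Now $v_0\le C\hat x_2+o_p(1)$, and $N_*(v)\to\infty$ as $v\to0$. Hence $\hat x_2$ is bounded away from zero in probability.

Thus $(\hat x,\hat z,(N_{j,n}))$ is tight. Let $(x,z,(N_j))$ be any subsequential limit. Apply Lemma 6(b) and (c) to the inequality between the criterion at $\hat x$ and at a rational $x'$ as in part (b). Pass to the limit, and let $\epsilon\downarrow0$ using the right continuity of $N_j$. This gives $z_j\ge z_j(x)$ and

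$$Q(x)+\sum_{j\text{ active}}N_j\{a_j(x)\}+\sum_jz_j\le H(x').$$

The infimum of $H$ over such $x'$ is $H(x^*)$. To see this, approach $x^*$ from above in both coordinates, keeping $x_1'>\beta_jx_2'$ whenever $x_1^*\ge\beta_jx_2^*$.

By Lemma 1, it follows that $x=x^*$ and $z_j=z_j(x^*)$. If some zero block is not extremal, then $x_1^*>0$, because $N_j(0)=\infty$. All the remaining assertions follow from Lemma 6(c). $\square$

### Proof of Proposition 1

Reversing the sequence if necessary, assume that $B_*$ has a left neighbor, and number the indices of $B_*$ from that end. On the stated event, for large $n$, the fit equals a constant $\hat\nu>0$ on $B_*$. This constant exceeds the fit on the neighbor, and $|\hat\nu-\nu_*|\le C\sqrt{\epsilon_n}$.

Lower the first $k<b_*$ fitted values slightly. The total variation is unchanged and the $\ell_1$ norm decreases, so the loss cannot decrease. Hence $\sum_{i\le k}\psi(y_i-t)\ge0$ in the limit $t\uparrow\hat\nu$.

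Fix $k_1$ and let $n\to\infty$. Since the errors have a density, the upper limit of the probability is at most

$$\mathrm P\Big\{\sum_{i\le k}\psi(\varepsilon_i)\ge0\text{ for all }k\le k_1\Big\}.$$

This tends to zero as $k_1\to\infty$, because the random walk is centered and nondegenerate.

For the examples following the proposition, $\lambda\in\Lambda_n$ and $\lambda_1+\lambda_2/n\to0$. By Lemma 3, $|S_t\triangle S_t^0|=O(L)$ at each fixed $t\notin\{0,\nu_1,\dots,\nu_J\}$. The proof of Lemma 4(b) shows that the fit is bounded by $\nu_*+1$. Hence it is consistent. $\square$

### Proof of Theorem 2

If no zero block is extremal, every $z_j$ vanishes, and Theorem 1 gives consistency. Suppose now that some zero block is extremal.

*The first event.* Put $\bar\beta=\max_{\nu_j=0}\beta_j$. If some $z_j(x^*)=1$, replace $x_1^*$ by $\bar\beta x_2^*$. No term $N_j$ increases, $\sum_jz_j$ falls by at least one, and $Q$ increases by at most $Q(\bar\beta,1)(x_2^*)^2$. Thus all $z_j(x^*)$ vanish whenever $x_2^*$ is below a fixed constant.

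For small $\epsilon$, with positive probability no process has a point in $[\epsilon,1/\epsilon]$, and $\sum_j|\Pi_j\cap(1,v]|\le v$ for all $v>1$. On this event,

$$H(1,1)\le Q(1,1)+J,\qquad H(x)\ge c|x|^2-C(1+|x|),$$

with constants free of $\epsilon$. So $|x^*|\le C$. By the proof of Lemma 1, $\beta_jx_2^*$ is a Poisson point for some $j$. Hence $x_2^*\le C\epsilon$, as required.

*The second event.* For large $C$, with positive probability $\sum_{\nu_j=0}|\Pi_j\cap(1,v]|\le Cv$ for all $v\ge1$. On this event, if $x_1^*>1$, compare $x^*$ with $(1,x_2^*)$. By (5),

$$p_0\{(x_1^*)^2-1\}\le Cx_1^*+J.$$

So $x_1^*$ is bounded by a constant, whatever $\Pi_*$ may be.

Now add $k$ independent uniform points of $[v,v+1]$ to $\Pi_*$, where $v>1$. This leaves $H$ unchanged where $\beta_*x_2<v$, and lowers it by $k$ where $\beta_*x_2\ge v+1$. For large $k$, therefore, $\beta_*x_2^*\ge v$ with positive probability on the above event. The law of the enlarged process is absolutely continuous with respect to that of $\Pi_*$. Taking $v$ large gives $x_1^*<\beta_jx_2^*$ for every extremal zero block, with positive probability. $\square$

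### Proof of Theorem 3

The positive blocks have $\beta_j=2k/p$, and all zero blocks have $\beta_j=2k/(1-p)$. Put $x_1=\sqrt k\,s$, $2kx_2/p=\sqrt k\,v$ and $q=p/(1-p)$.

The Poisson processes of each kind of block have total intensity $2k\,da/a$, which is invariant under dilation. By the law of large numbers and monotonicity, $H/k$, minus a random constant, converges in probability, locally uniformly, to

$$\Psi(s,v)=p(s+v)^2+(1-p)(qv-s)_+^2-2\log v-2\log\max(s,qv)+1\{s<qv\}.$$

With high probability, the centered counting terms divided by $k$ are bounded below by $-C(1+s+v)$. They are also monotone. So minimization over either of the regions $\{s<qv\}$ and $\{s\ge qv\}$ may be restricted to a compact set with $v$ bounded away from zero.

On $\{s<qv\}$ every zero block is missed. By (5) the minimum is attained at $s=0$, where $\Psi=qv^2-2\log(qv^2)+1$. Its value is $3-2\log2$.

On $\{s\ge qv\}$ every zero block is found, and

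$$\Psi\ge4psv-2\log(sv)\ge2+2\log(2p).$$

Equality holds at $s=v=(2p)^{-1/2}$, which lies in this region when $p\le1/2$. Finally, $2+2\log(2p)<3-2\log2$ exactly when $p<\sqrt e/4$, and $\sqrt e/4<1/2$. $\square$

### Proof of Theorem 4

Fix $x'$ with $x_1'>x_2'\max_j\beta_j$. By Lemma 6 and the proof of Theorem 1, its fit satisfies

$$\|\hat\mu\|_0/n=p_0+o_p(1),\qquad\mathrm{IC}\le\min_{\Lambda_n}\mathrm{IC}+O_p(\kappa).$$

Let $\lambda^+$ minimize $\mathrm{IC}^+$. Comparing it with $x'$ and using $\omega_n\to\infty$ gives

$$\|\hat\mu(\lambda^+)\|_0/n\le p_0+o_p(1).\tag{19}$$

The same comparison gives $\mathrm{IC}(\lambda^+)-\ell^\circ=O_p(\kappa L^{33}+\omega_n\kappa)=o_p(n)$. By (18), $\lambda_1^++\lambda_2^+/n\to0$ in probability.

Apply Lemma 3 at the two levels $\pm\frac12\min_{\nu_j\ne0}|\nu_j|$. It shows that all but $O_p(L)$ indices of the nonzero blocks receive the correct sign. By (19), only $o_p(n)$ indices of the zero blocks can then be nonzero. $\square$
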